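# Natural $f$-DP Filters for DP-SGD: Validity for All but a Few Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural $f$-DP filter lets an analyst continue as long as the tensor product of the selected per-step guarantees meets a budget. It is known to be invalid, even for subsampled Gaussian mechanisms, but the known counterexamples attack one neighbouring pair. We ask how many members of a dataset a single analyst can push over the budget. Consider $T$ steps and $E$ epochs of fully adaptive DP-SGD, with sampling rates bounded away from one and noise multipliers bounded away from zero. We prove that the $k$-th largest individual excess in $\delta$ is at most $\sqrt{E/k}$, up to a factor $(kT)^{o(1)}$, and we construct an analyst that attains this rate. Hence about $E/\Delta^2$ individuals can suffer an excess of $\Delta$, whatever the dataset size, dimension, queries and budget. The bound does not follow from the per-step guarantees: one full-batch step, or one subsampled non-Gaussian step with the same trade-off function, allows everyone to be attacked at once.

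## 1 Introduction

Under fully adaptive composition, an analyst selects privacy parameters after seeing earlier outputs, and a privacy filter decides when to stop (Rogers et al., 2016). The most convenient filter for differentially private stochastic gradient descent (DP-SGD) would run an exact accountant on the realized schedule, as though that schedule had been fixed in advance. Tran et al. (2026) showed that this *natural filter* is invalid. Their analyst reads the privacy loss of a datapoint from the first output, then selects the continuation that is worst for that loss.

Their dataset contains one datapoint. In a real training run, one schedule serves everybody, and a choice that harms one person may help another. This suggests a question that the analysis of a single pair cannot answer:

*For how many individuals can one analyst make the natural filter fail?*

**Few individuals are affected.** If gradients are orthogonal, the individuals receive independent noise, and a shared choice can track few of their privacy losses. If gradients are aligned, the individuals share their noise, but they also hide behind each other's sampling randomness. We show that no intermediate or adaptively chosen geometry escapes both effects.

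**Epochs determine the count.** The analyst can average out the sampling randomness by making more passes over the data. Up to lower-order factors, the number of affected individuals grows linearly with the number of passes.

**Contributions.**

1. We bound the $k$-th largest violation by $(kT)^{o(1)}\sqrt{E/k}$. We also show that path-wise accounting controls the empirical distribution of privacy losses in a single run. (Theorem 3.1, Corollary 3.2)
2. We prove a matching lower bound for all $k$ and $E$. (Theorem 3.3)
3. We show that the bound needs both subsampling and the Gaussian structure of the mechanism. (Proposition 3.4)

**Related work.** Tran et al. (2026) and Regehr et al. (2026) relate validity of the natural filter to total ordering of the composed guarantees. Tran et al. also give an approximate Gaussian DP (GDP) filter for extreme sampling rates. Regehr et al. show that, for symmetric queries, the natural $(\varepsilon,\delta)$ filter remains private with polylogarithmically inflated parameters. Both analyses treat one pair at a time. Our bound covers moderate sampling rates, leaves $\varepsilon$ unchanged, and has an average error that vanishes as the dataset grows.

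Individual filters (Feldman and Zrnic, 2021; Koskela et al., 2023) exploit small gradient norms, whereas we allow every norm to be maximal. Our guarantees are per-instance in the sense of Wang (2019). Thudi et al. (2024) showed that similar gradients improve per-instance guarantees for DP-SGD. One-run auditing (Steinke et al., 2023) also aggregates over individuals, but assumes a valid guarantee for the whole algorithm. Our proof borrows the information-theoretic control of selection bias from Russo and Zou (2016), and the pinning argument from Montanari (2008) and Raghavendra and Tan (2012).

## 2 Background

**Privacy profiles.** The privacy profile of mutually absolutely continuous distributions $(P,Q)$ is
$$H(\gamma)=\mathbb E_P\left(1-\gamma\,\mathrm dQ/\mathrm dP\right)_+,\qquad\gamma>0.$$
It gives the smallest $\delta$ at $\varepsilon=\ln\gamma$. Profiles are equivalent to trade-off functions, with the order reversed, and tensor products multiply independent likelihood ratios (Dong et al., 2022; Zhu et al., 2022).

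For $P=(1-q)\mathcal N(0,1)+q\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$, we write $H_{q,\mu}$ for the profile. We write $R^*_{q,\mu}$ for a variable distributed as $\mathrm dQ/\mathrm dP$ under $P$.

**Fully adaptive DP-SGD.** Fix a dataset $S=(X_1,\dots,X_n)$. At step $t\le T$, the analyst uses the history $y_{<t}$, which may include a random seed, to choose a sampling rate $q_t$, a noise multiplier $1/\mu_t$ and a clipped vector-valued query $g_t$. After rescaling the noise, the output is
$$y_t=\sum_{i=1}^n b_{t,i}v_{t,i}+Z_t,\qquad v_{t,i}=g_t(X_i),\quad\|v_{t,i}\|\le\mu_t,\tag{1}$$
with independent $b_{t,i}\sim\mathrm{Bernoulli}(q_t)$ and $Z_t\sim\mathcal N(0,\mathbf I)$. After halting we set $q_t=0$.

Let $P$ and $Q_i$ be the laws of the transcript on $S$ and on $S$ without $X_i$. Bayes' rule gives
$$R_i:=\frac{\mathrm dQ_i}{\mathrm dP}=\prod_{t=1}^TR_{t,i},\qquad R_{t,i}=\frac{1-P(b_{t,i}=1\mid y_{\le t})}{1-q_t}\quad(q_t<1).$$
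The true profile of individual $i$ is $H_i(\gamma)=\mathbb E_P(1-\gamma R_i)_+$.

**The natural filter.** The path-wise profile is the random function
$$H_{\rm path}=H_{q_1,\mu_1}\otimes\cdots\otimes H_{q_T,\mu_T}.$$
Given a budget $f_B$ with profile $H_B$, the natural filter halts in time to keep $H_{\rm path}\le H_B$. As in Tran et al. (2026), it works under remove adjacency.

**Definition 2.1.** The *violation* of individual $i$ is
$$\Delta_i=\sup_{\gamma>0}\bigl(H_i(\gamma)-H_B(\gamma)\bigr)\ge0.$$

Each individual is thus assessed at their own worst $\varepsilon$. The trade-off function of $(P,Q_i)$ is at least $f_B(\alpha+\Delta_i)$ for all $\alpha\le1-\Delta_i$.

## 3 Counting Violations

**Upper bound.** Our main result places no restriction on the dimension, the queries or the selection rule.

**Theorem 3.1.** *Fix $\bar q<1$, $\bar\mu<\infty$ and $\kappa>0$. There is $C=C(\bar q,\bar\mu,\kappa)$ with the following property. Suppose that $q_t\le\bar q$ and $\mu_t\le\bar\mu$ for all $t$, and that $\mathbb E_P\sum_tq_t\le E$, where $1\le E\le T$.*

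*(a) Under the natural filter, every set $I$ of $m$ individuals satisfies*
$$\frac1m\sum_{i\in I}\Delta_i\le C(mT)^\kappa\sqrt{E/m}.$$

*(b) With or without a filter,*
$$\mathbb E_P\max_{|\varepsilon|\le n}\left[\frac1n\sum_{i=1}^n(1-e^\varepsilon R_i)_+-H_{\rm path}(e^\varepsilon)\right]\le C(nT)^\kappa\sqrt{E/n}.$$

Part (b) compares the privacy losses realized in one run with the accountant's report for that same run.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1(a), for every $\Delta\in(0,1)$,*
$$\#\{i:\Delta_i\ge\Delta\}\le C'(\bar q,\bar\mu,\kappa)\left(\frac T\Delta\right)^\kappa\frac E{\Delta^2}.$$

*Proof.* If this set has size $m$, part (a) gives $m^{1-2\kappa}\le C^2T^{2\kappa}E/\Delta^2$. Use $E\le T$ and start from a smaller $\kappa$. ∎

**Lower bound.** The exponents of both $E$ and $\Delta$ are optimal.

**Theorem 3.3.** *There is a universal $c>0$ such that the following holds for all integers $k,E\ge1$. There exist a dataset of $k$ individuals, a budget, and an analyst using $T=2E$ steps with $q_t\le\frac12$ and $\mu_t\le1$, such that the natural filter never halts and*
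$$\Delta_i\ge c\min\{1,\sqrt{E/k}\}\qquad\text{for every }i.$$

The analyst first makes a noisy head count that leaks a small amount $u$ about everyone. The filter charges $O(u^2)$ for it. Using the count to choose between two crossing profiles then gains order $u$.

**Necessity of the assumptions.** Two changes to the model each remove the bound entirely.

**Proposition 3.4.** *In each of the following settings there is $c>0$ such that, for every $n$, some two-step analyst passes the natural filter and has $\Delta_i\ge c$ for all $n$ individuals.*

1. *Both steps have the form (1), but $q_1=1$ is allowed.*
2. *The first step may apply any $1$-GDP mechanism to a Poisson subsample of rate $\frac12$, and is charged $H_{1/2,1}$.*

## 4 Privacy Losses Under Conditioning

**A one-step inequality.** Knowing the future schedule biases the law of the present output. Our main tool says that a bias of small relative entropy cannot increase the privacy losses of many individuals.

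Consider one step $y=\sum_ib_iv_i+Z$ of the form (1), with parameters $q\le\bar q$ and $\mu\le\bar\mu$. Here $P$ denotes the law of $(b,Z)$, and $R_i=P(b_i=0\mid y)/(1-q)$.

**Proposition 4.1.** *Let $\kappa>0$ and $N\ge N_0(\bar q,\bar\mu,\kappa)$. Let $\nu$ be a probability measure whose density with respect to $P$ is a function $\pi(y)\le N^{10}$, and set $D=\mathrm{KL}(\nu\|P)$. For every set $I$ of $m\le N$ individuals and all $c_i>0$,*
$$\sum_{i\in I}\bigl[\mathbb E_\nu(1-c_iR_i)_+-H_{q,\mu}(c_i)\bigr]\le N^\kappa\bigl(\sqrt{qmD}+D\bigr)+mN^{-3}.$$

For $\nu=P$, the usual proof reveals all sampling bits except $b_i$. That argument fails under conditioning: if the gradients coincide, all the resulting bounds depend on a single Gaussian variable.

We instead split the gradients along a subspace of heavily shared directions (Appendix B). For individuals with a large shared component, that component reveals less than the accountant charges for it. For the others, we cancel its effect with an identity of Stein type, which holds because $\pi$ depends only on the output.

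**From one step to many.** A schedule can encode arbitrarily many bits about the transcript. However, its future part enters the accounting only through one real variable, the total future privacy loss. Appendix A uses this to show that the relevant values of $D$ have expected sum $O(\ln N)$ over the entire run.

## 5 Discussion and Conclusions

For DP-SGD, the natural filter can fail by $\Delta$ for about $E/\Delta^2$ people, and no more. With a fixed number of epochs and polynomially many steps, it is asymptotically valid for all but a vanishing fraction of any dataset.

This is not a worst-case DP guarantee, since the analyst can choose whom to attack. The constants are not explicit, and the error is additive, so the bound does not certify values of $\delta$ below $\sqrt{E/n}$. Multiplicative bounds in that range remain open, as does removing the factor $(kT)^{o(1)}$.

## References

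- J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *JRSS B*, 2022.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- A. Koskela, M. Tobaben and A. Honkela. Individual privacy accounting with Gaussian differential privacy. *ICLR*, 2023.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat and M. Lécuyer. Privacy filters are captured by residues. arXiv:2602.15815, 2026.
- R. Rogers, A. Roth, J. Ullman and S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. *NeurIPS*, 2016.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- T. Steinke, M. Nasr and M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.
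- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- A. Thudi, H. Jia, C. Meehan, I. Shumailov and N. Papernot. Gradients look alike: sensitivity is often overestimated in DP-SGD. *USENIX Security*, 2024.
- L. Tran, A. Koskela, O. Räisä and A. Honkela. $f$-differential privacy filters: validity and approximate solutions. arXiv:2602.06756, 2026.
- Y.-X. Wang. Per-instance differential privacy. *J. Privacy and Confidentiality*, 2019.
- Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

## A Proof of Theorem 3.1

In Appendices A and B, constants $C$ depend only on $\bar q,\bar\mu,\kappa$ and may change between lines.

Let $N=\max(mT,N_0)$. Fix $\gamma_i>0$ and a function $X$ of the transcript with $|X|\le N$. We prove
$$\mathbb E_P\sum_{i\in I}\bigl[(1-\gamma_ie^XR_i)_+-H_{\rm path}(\gamma_ie^X)\bigr]\le CN^\kappa\sqrt{mE}\,\ln N.\tag{2}$$
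Part (a) follows by taking $X=0$, using $H_{\rm path}\le H_B$, and optimizing each $\gamma_i$. Part (b) follows by taking $m=n$, $\gamma_i=1$, and $X$ a measurable maximizer. The logarithm is absorbed by starting from a smaller $\kappa$.

**Step 1: Interpolation.** Given the whole transcript, draw independent variables $R_t^*\sim R^*_{q_t,\mu_t}$ and $U\sim\mathrm{Unif}[0,1/N]$. Define
$$x_t=X+U+\sum_{s>t}\ln R_s^*,\qquad F_t(x)=\sum_{i\in I}\Bigl(1-\gamma_ie^x\prod_{s\le t}R_{s,i}\Bigr)_+.$$
Each summand is nonincreasing and $1$-Lipschitz in $x$. Hence the left side of (2) is at most
$$\frac mN+\sum_{t=1}^T\mathbb E\bigl[F_t(x_t)-F_{t-1}(x_{t-1})\bigr].\tag{3}$$

The pair $(q_t,\mu_t)$ is determined by $y_{<t}$. So, given $y_{<t}$, the variable $R_t^*$ is independent of $(y_t,x_t)$. Conditioned on $(y_{<t},x_t)$, the $t$-th term of (3) is therefore the left side of Proposition 4.1, with
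$$c_i=\gamma_ie^{x_t}\prod_{s<t}R_{s,i},\qquad\pi(y_t)=\frac{\rho_t(x_t\mid y_{\le t})}{\rho_t(x_t\mid y_{<t})}.$$
Here $\rho_t$ denotes a conditional density of $x_t$. Let $D_t$ be the corresponding relative entropy.

**Step 2: The density is rarely large.** The uniform summand gives $\rho_t\le N$. Since $|\ln(1-q+qe^z)|\le|z|$, we have $\mathbb E|\ln R_s^*|\le C$, and thus $\mathbb E|x_t|\le CN$. It follows that
$$\Pr\bigl[\rho_t(x_t\mid y_{<t})<N^{-9}\bigr]\le\Pr\bigl[|x_t|>N^4\bigr]+2N^{-5}\le CN^{-3}.$$
Outside this event, $\pi\le N^{10}$. On it, we bound the increment by $m$.

**Step 3: The entropies telescope.** Write $\mathrm{Ent}$ for differential entropy. By Step 2, all entropies below lie between $-\ln N$ and $\ln(CN)$. Since $x_{t-1}=x_t+\ln R_t^*$, and adding an independent variable cannot decrease entropy,
$$\mathbb ED_t=\mathrm{Ent}(x_t\mid y_{<t})-\mathrm{Ent}(x_t\mid y_{\le t})\le\mathrm{Ent}(x_{t-1}\mid y_{\le t-1})-\mathrm{Ent}(x_t\mid y_{\le t}).$$
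Thus $\sum_t\mathbb ED_t\le C\ln N$. By Cauchy–Schwarz, $\sum_t\mathbb E\sqrt{q_tD_t}\le\sqrt{CE\ln N}$. Applying Proposition 4.1 in (3) proves (2). ∎

## B Proof of Proposition 4.1

### B.1 Notation and Basic Estimates

We use conditional Jensen in the following form. If the density of a law $\nu'$ is $\mathcal G$-measurable, $\mathcal G\subset\mathcal G'$, and $h$ is convex, then
$$\mathbb E_{\nu'}h\bigl(P(b_i=1\mid\mathcal G)\bigr)\le\mathbb E_{\nu'}h\bigl(P(b_i=1\mid\mathcal G')\bigr).\tag{4}$$
By (4), we may append a separate output coordinate for each individual so that $\|v_i\|=\mu$ for all $i$.

For a vector $u$, define $p_u$ by
$$\operatorname{logit}p_u(Z,b_i)=\operatorname{logit}q+\langle u,Z\rangle+\|u\|^2\bigl(b_i-\tfrac12\bigr).$$
Then $P(b_i=1\mid y,b_{-i})=p_{v_i}(Z,b_i)$. The case $D=0$ follows from (4), and the case $q\mu=0$ is trivial. Assume from now on that $q,\mu,D>0$, and set
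$$\xi_i=\langle v_i,Z\rangle/\mu,\qquad a=N^{-\kappa/4},\qquad r=6\sqrt{\ln N}.$$
We write $X\prec Y$, or $X=O_\prec(Y)$, if $X\le e^{C\sqrt{\ln N}}Y$. We take $N_0$ large enough that $a$ times any such factor used below is small.

Call a law of $(b,Z)$ *admissible* if, relative to $P$, its density is at most $N^{10}$ and its relative entropy is at most $D$. Admissible laws satisfy three estimates.

**Tails.** If $\xi$ is standard normal under $P$, then
$$\mathbb E\bigl[e^{C|\xi|}\mathbf 1\{|\xi|>r\}\bigr]\prec N^{10}e^{-r^2/2}=N^{-8}.\tag{5}$$

**Posteriors.** If $\|u\|\le\mu$ and $p$ is $p_u$ or any $P$-conditional expectation of it, then
$$p\prec q\quad\text{outside an event of probability at most }N^{-8}.\tag{6}$$
Indeed, $p_u\le qe^{|\langle u,Z\rangle|+\bar\mu^2}$, so $\|p\|_{L^j(P)}\le qe^{Cj}$. Apply Markov's inequality with $j=\sqrt{\ln N}$.

**Sampling bits.** For at most $k$ functions with $|G_i(Z)|\le1$,
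$$\mathbb E\sum_iG_i(Z)(b_i-q)\le2\sqrt{qkD}+2D.\tag{7}$$
Under $P$, the log moment generating function of the sum is at most $\lambda^2qk$ for $0<\lambda\le1$. The Donsker–Varadhan inequality therefore bounds the left side by $\lambda qk+D/\lambda$. Take $\lambda=\min\{1,\sqrt{D/(qk)}\}$.

### B.2 Reduction to Moderate Thresholds

Put $\theta_i=1-(1-q)/c_i$. Then
$$(1-c_iR_i)_+=\frac{(P(b_i=1\mid y)-\theta_i)_+}{1-\theta_i}.$$
Define $h_i(p)=(p-\theta_i)_+$ if $\theta_i\ge q$, and $h_i(p)=(\theta_i-p)_+$ otherwise. In the second case $(p-\theta_i)_+=h_i(p)+p-\theta_i$ and $1-\theta_i\ge1-\bar q$. By (7), these linear parts contribute at most $C(\sqrt{qmD}+D)$ in total. It remains to bound $\sum_ie_i/(1-\theta_i)$, where
$$e_i=\mathbb E_\nu h_i\bigl(P(b_i=1\mid y)\bigr)-\mathbb E_Ph_i(p_{v_i}).$$

Let $\ell_i=\operatorname{logit}\theta_i-\operatorname{logit}q$ and $z_i=|\ell_i|/\mu$, with $z_i=\infty$ if $\theta_i\le0$. If $z_i>r+\bar\mu$, then $h_i(p_{v_i})/(1-\theta_i)$ is at most $C$ and vanishes for $|\xi_i|\le r$. By (4) and (5), such an individual contributes $O_\prec(N^{-8})$.

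Every other individual has $|\ell_i|\le C\sqrt{\ln N}$, so $q\prec\theta_i\prec q$ and $1\prec1-\theta_i$. Divide them into $O(\ln N)$ classes of the form $w/2<e^{-z_i^2/2}\le w$, with $w\le1$.

**Lemma B.1.** *Let $A$ be a subset of one class, with $|A|=k$. Set*
$$\omega=\sqrt{qD/k},\qquad\Gamma=a^{-3}\omega+D/k+N^{-8}.$$
*Then some $i\in A$ has $e_i\prec\Gamma$.*

Applied to the $k$ largest values in a class, the lemma bounds the $k$-th largest. Summing over $k$ and over the classes gives
$$\sum_i\frac{(e_i)_+}{1-\theta_i}\prec a^{-3}\sqrt{qmD}+D+mN^{-8},$$
which implies Proposition 4.1. The rest of this appendix proves Lemma B.1.

### B.3 Moving a Threshold

Let $h_i^\eta(p)$ be $(p-\theta_i+\eta)_+$ or $(\theta_i+\eta-p)_+$, according to the form of $h_i$. Since $(x-\eta')_+\le x^2/(4\eta')$ for $\eta'>0$,
$$h_i^\eta(p)\le h_i^{\eta+\eta'}(p')+\frac{(p-p')^2}{4\eta'}.\tag{8}$$
Write $V_i^\eta(s)=\mathbb E_Ph_i^\eta(p_u)$ for $\|u\|=s$. Let $\mathrm{He}_j$ denote the probabilists' Hermite polynomials.

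**Lemma B.2.** *For $i$ in the class $w$, $0\le\eta\le aq\mu$ and $0\le s\le\mu$:*

1. $V_i^\eta(s)-V_i^0(s)\prec\eta w$.
2. $|\mathbb E_P[h_i^\eta(p_{v_i})\mathrm{He}_j(\xi_i)]|\prec q\mu w$ *for each fixed $j$.*
3. *If $s^2\le(1-a^2)\mu^2$, then* $a^2q\mu w\prec V_i^0(\mu)-V_i^0(s)$.

*Proof.* The moved threshold lies in $(0,1)$, and the derivative of the logit between the two thresholds is $\prec1/q$. So the logit of the threshold moves by at most $\mu$. Write $\langle u,Z\rangle=s\xi$ with $\xi$ standard normal. Then $h_i^\eta(p_u)>0$ requires $|\xi|\ge z_i-1-\bar\mu$, which has probability $\prec w$. This proves 1.

Next, $h_i^\eta(p_{v_i})\le|p_{v_i}-q|+\eta\le Cq\mu e^{C|\xi_i|}$. Integrating against $|\mathrm{He}_j|$ over the same event proves 2.

For $\theta_i\ge q$,
$$V_i^0(s)=q(1-\theta_i)\Phi(s/2-\ell_i/s)-(1-q)\theta_i\Phi(-s/2-\ell_i/s).$$
For $\theta_i<q$, the formula changes by a constant. With $\varphi=\Phi'$, differentiation gives
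$$(V_i^0)'(s)=\sqrt{q(1-q)\theta_i(1-\theta_i)}\;e^{-s^2/8}\varphi(\ell_i/s)>0.$$
The interval $[\mu\sqrt{1-a^2},\mu]$ has length at least $a^2\mu/2$. On it $\varphi(\ell_i/s)\ge w/C$, because $a^2z_i^2\le1$. This proves 3. ∎

### B.4 Separating the Shared Directions

Set
$$W=q\mu w+2a^{-4}\omega,\qquad\Lambda=\frac{\mu}{a^6W},\qquad\eta_1=a^3q\mu,\qquad\eta_2=\frac{q\mu\omega}{a^3W}.$$
These choices give
$$\eta_1+\eta_2\le aq\mu,\qquad\eta_2w\le a^{-3}\omega,\qquad\frac{q^2\Lambda D}{k\eta_2}=a^{-3}\omega.\tag{9}$$

Let $L$ be the span of the eigenvectors of $\sum_{i\in A}v_iv_i^\top$ with eigenvalues above $\Lambda$. Superscripts $L$ and $\perp$ denote projections onto $L$ and its orthogonal complement. The matrix has trace $k\mu^2$, so
$$d:=\dim L\le k\mu a^6W,\qquad\sum_{i\in A}\langle v_i^\perp,x\rangle^2\le\Lambda\|x\|^2\quad\text{for all }x.\tag{10}$$

Talagrand's (1996) inequality states that a law with relative entropy $D'$ from the standard Gaussian can be coupled to it with mean squared distance at most $2D'$. Given an admissible $\nu'$, apply it to $Z^\perp$ conditionally on $(b,Z^L)$. We obtain a standard Gaussian $\tilde Z^\perp$, independent of $(b,Z^L)$, such that $\tilde Z=Z^L+\tilde Z^\perp$ satisfies
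$$\sum_{i\in A}\mathbb E\langle v_i^\perp,Z-\tilde Z\rangle^2\le2\Lambda D.\tag{11}$$
The law of $(b,\tilde Z)$ is admissible, since its density is a conditional expectation of that of $\nu'$.

**Lemma B.3.** *Let $A'\subset A$ have size at least $k/4$, and let $\operatorname{avg}$ denote the average over $i\in A'$. Let $u_i\in\{v_i,v_i^\perp\}$ and $\eta\in\{0,\eta_1\}$. Define*
$$f_i(Z)=(1-q)\,h_i^{\eta+\eta_2}\bigl(p_{u_i}(Z,0)\bigr)+q\,h_i^{\eta+\eta_2}\bigl(p_{u_i}(Z,1)\bigr).$$
*Then*
$$\operatorname{avg}\mathbb E_{\nu'}h_i^\eta\bigl(p_{u_i}(Z,b_i)\bigr)\le\operatorname{avg}\mathbb Ef_i(\tilde Z)+O_\prec(\Gamma).$$

*Proof.* By (6), outside an event of probability $2N^{-8}$,
$$|p_{u_i}(Z,b_i)-p_{u_i}(\tilde Z,b_i)|\prec q\,|\langle v_i^\perp,Z-\tilde Z\rangle|.$$
On the exceptional event use $h_i^\eta\le1$. Elsewhere use (8) with $\eta'=\eta_2$. By (9) and (11), the average quadratic term is $\prec a^{-3}\omega$. Finally,
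$$h_i^{\eta+\eta_2}\bigl(p_{u_i}(\tilde Z,b_i)\bigr)=f_i(\tilde Z)+(b_i-q)G_i(\tilde Z)$$
with $|G_i|\le1$, and (7) bounds the average of the last term. ∎

### B.5 Large Shared Components

Suppose that $A_1=\{i\in A:\|v_i^L\|>a\mu\}$ has at least $k/2$ elements. Then $d\ge1$.

**Step 1: The shared directions carry little information.** Let $b_O$ be all the bits outside $A_1$, and let $\rho$ denote conditional densities under $P$. Bayes' rule gives
$$\mathcal I:=\mathbb E_\nu\ln\frac{P(b_{A_1}\mid y,b_O)}{P(b_{A_1}\mid y^\perp,b_O)}=\mathbb E_\nu\ln\frac{\rho(y^L\mid y^\perp,b)}{\rho(y^L\mid y^\perp,b_O)}.$$
The last numerator is a unit-covariance Gaussian density, so it is at most one. The expectation of $-\ln\rho(y^L\mid y^\perp,b_O)$ equals $\mathrm{Ent}_\nu(y^L\mid y^\perp,b_O)$ plus a conditional relative entropy. The latter is at most $D\le10\ln N$.

After subtracting the contribution of $b_O$, the second moment of $y^L$ under $\nu$ is at most $N^{10}(N^2\bar\mu^2+d)$. The Gaussian maximum entropy bound now gives $\mathcal I\le Cd\ln N$.

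**Step 2: Pinning.** Expand $\mathcal I$ by the chain rule along a uniformly random ordering of $A_1$. The measures $\nu$ and $P$ have the same conditional law of $b$ given $y$. Hence each term is an expected binary relative entropy, denoted $\mathrm{kl}$, and is nonnegative.

Among the first $\lceil|A_1|/2\rceil$ positions, one has mean at most $4\mathcal I/k$. Fix a set of predecessors for that position whose conditional mean is no larger, and let $A'$ be the rest of $A_1$. Then $|A'|\ge k/4$. Writing $b_{\rm out}$ for all bits outside $A'$, define
$$\hat b_i=P(b_i=1\mid y,b_{\rm out}),\qquad\hat b_i^\perp=P(b_i=1\mid y^\perp,b_{\rm out}).$$
By (10),
$$\operatorname{avg}\mathbb E_\nu\,\mathrm{kl}(\hat b_i\|\hat b_i^\perp)\prec d/k\le\mu a^6W.$$

For $i\in A'$, both posteriors are conditional expectations of $p_{v_i}$, so (6) applies to them. Combine (4), (6), (8) and the inequality $(p-p')^2\le2\max(p,p')\,\mathrm{kl}(p\|p')$. Since $q\mu a^6W/\eta_1=a^3W$, we get
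$$\operatorname{avg}\mathbb E_\nu h_i\bigl(P(b_i=1\mid y)\bigr)\le\operatorname{avg}\mathbb E_\nu h_i^{\eta_1}(\hat b_i^\perp)+O_\prec(a^3W+N^{-8}).\tag{12}$$

**Step 3: The unused norm pays for the error.** Let $\nu'$ have density $\mathbb E_P[\pi\mid y^\perp,b_{\rm out}]$. It is admissible, and it may replace $\nu$ on the right of (12). By (4), we may then replace $\hat b_i^\perp$ by
$$P(b_i=1\mid y^\perp,b_{-i})=p_{v_i^\perp}(Z,b_i).$$
Apply Lemma B.3 with $u_i=v_i^\perp$ and $\eta=\eta_1$. Since $\tilde Z^\perp$ is exactly Gaussian, $\mathbb Ef_i(\tilde Z)=V_i^{\eta_1+\eta_2}(\|v_i^\perp\|)$. Lemma B.2(1), (9) and the definition of $W$ yield
$$\operatorname{avg}e_i\le-\operatorname{avg}\bigl[V_i^0(\mu)-V_i^0(\|v_i^\perp\|)\bigr]+O_\prec(a^3q\mu w)+O_\prec(\Gamma).$$
By Lemma B.2(3), the first term outweighs the second for $N\ge N_0$. This proves Lemma B.1 in the first case.

### B.6 Small Shared Components

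Otherwise, $A'=\{i\in A:\|v_i^L\|\le a\mu\}$ has at least $k/2$ elements. Apply (4) and Lemma B.3 with $\nu'=\nu$, $u_i=v_i$ and $\eta=0$.

Regard $f_i$ as a function of $\xi_i$, and put $\tilde\xi_i=\langle v_i,\tilde Z\rangle/\mu$. The Gaussian mean of $f_i$ is
$$\bar f_i=V_i^{\eta_2}(\mu)\le V_i^0(\mu)+O_\prec(\Gamma).$$
It therefore suffices to show that
$$\operatorname{avg}\bigl(\mathbb Ef_i(\tilde\xi_i)-\bar f_i\bigr)\prec\Gamma.\tag{13}$$

**Step 1: An identity preserved by conditioning.** Let
$$M_s(x)=e^{sx-s^2/2},\qquad\chi_s=(M_{s+\mu}-M_s)/\mu.$$
The variable $Y_i=\xi_i+\mu b_i$ is determined by $(y,b_{-i})$. Given $(y,b_{-i})$, the odds of $b_i=1$ are $\frac q{1-q}M_\mu(Y_i)$ under both $P$ and $\nu$. Testing against $M_s(Y_i-\mu)$, and using $M_\mu(x)M_s(x-\mu)=M_{s+\mu}(x)$, gives
$$\mathbb E_\nu\bigl[b_iM_s(\xi_i)\bigr]=\frac q{1-q}\,\mathbb E_\nu\bigl[(1-b_i)M_{s+\mu}(\xi_i)\bigr].$$
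Rearranging,
$$q\mu\,\mathbb E_\nu\chi_s(\xi_i)=\mathbb E_\nu\Bigl[(b_i-q)\Bigl(M_s(\xi_i)+\frac q{1-q}M_{s+\mu}(\xi_i)\Bigr)\Bigr].\tag{14}$$

**Step 2: Removing the low Hermite degrees.** Set $J=\lceil72/\kappa\rceil$. Under the standard Gaussian law, $\chi_s$ has mean zero and
$$\mathbb E[\chi_s\mathrm{He}_j]=\frac{(s+\mu)^j-s^j}{\mu}.$$
This is a polynomial in $s$ of degree $j-1$ with leading coefficient $j$. The matrix indexed by $s=0,\dots,J-1$ and $j=1,\dots,J$ thus has bounded entries and a nonzero determinant that does not depend on $\mu$. Its inverse is bounded uniformly in $\mu\le\bar\mu$.

By Lemma B.2(2), we can therefore write
$$f_i-\bar f_i=\sum_{s=0}^{J-1}\beta_{i,s}\chi_s+\psi_i,\qquad|\beta_{i,s}|\prec q\mu w,$$
where $\psi_i$ is orthogonal to all polynomials of degree at most $J$. Uniformly in $\mu$, we have $|\chi_s(x)|+|\chi_s'(x)|\le Ce^{C|x|}$. In particular, $\|\psi_i\|_2\prec1$.

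**Step 3: Bounding the terms.** Given $Z^L$, the expectation of $\psi_i(\tilde\xi_i)$ is the Gaussian noise operator with correlation $\|v_i^L\|/\mu\le a$ applied to $\psi_i$. This operator multiplies the degree-$j$ Hermite component by at most $a^j$. Hence
$$|\mathbb E\psi_i(\tilde\xi_i)|\le N^{10}a^J\|\psi_i\|_2\prec N^{-8}.$$

By (5) and (11), replacing $\tilde\xi_i$ by $\xi_i$ in $\operatorname{avg}\beta_{i,s}\mathbb E\chi_s(\tilde\xi_i)$ costs
$$O_\prec\bigl(qw\sqrt{\Lambda D/k}+N^{-8}\bigr).$$
This is $O_\prec(\Gamma)$, because $qw\sqrt{\Lambda D/k}=a^{-3}\omega\,w\sqrt{q\mu/W}\le a^{-3}\omega$.

Finally, substitute (14) into $\operatorname{avg}\beta_{i,s}\mathbb E_\nu\chi_s(\xi_i)$. We have $|\beta_{i,s}|/(q\mu)\prec1$, and the factor multiplying $b_i-q$ in (14) is $\prec1$ when $|\xi_i|\le r$. By (5) and (7), this average is $O_\prec(\omega+D/k+N^{-8})$.

This proves (13), and with it Lemma B.1 and Proposition 4.1. ∎

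## C Proofs of the Lower Bounds

### C.1 Two Crossing Profiles

Direct calculation gives
$$H_{q,\mu}(1)=q\bigl(2\Phi(\mu/2)-1\bigr),\qquad H'_{q,\mu}(1)=-\Phi(-\mu/2),\qquad H''_{q,\mu}(1)=\frac{\varphi(\mu/2)}{q\mu}.$$
Let $H_-=H_{1/2,1/2}$ and $H_+=H_{q_+,1}$, where $q_+<\frac12$ is chosen so that $H_+(1)=H_-(1)=:\tau$. Then $H_+'(1)>H_-'(1)$.

The second derivatives at $1$ also differ. Each equals $\varphi(\mu/2)(2\Phi(\mu/2)-1)/(\mu\tau)$ at the corresponding $\mu$, and this expression strictly decreases in $\mu$.

Every analyst below ends by selecting one of these two parameter pairs, with mutually orthogonal gradients of maximal norm. The selected profile is then attained for every individual.

### C.2 Proof of Theorem 3.3

Let $T_1=2E-1$, and let $u_0\le1$ be a small universal constant. Put
$$\mu=\min\{k^{-1/2},u_0T_1^{-1/2}\},\qquad u=\mu\sqrt{T_1}.$$
For $T_1$ steps, the analyst uses $q_t=\frac12$ and the scalar query $v_{t,i}=\mu$. It then computes
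$$Y=T_1^{-1/2}\sum_{t\le T_1}(y_t-\mu k/2),$$
and selects $H_-$ if $Y>0$ and $H_+$ otherwise. The budget is
$$H_B=\max_\pm\bigl(H_{1/2,\mu}^{\otimes T_1}\otimes H_\pm\bigr),$$
so every filter check passes.

**Budget.** The profile $H_{1/2,\mu}^{\otimes T_1}$ is at most the Gaussian profile $H_{1,u}$. Since $H_\pm$ are bounded and smooth near $1$,
$$H_\pm(x)\le\tau+H_\pm'(1)(x-1)+C(x-1)^2\qquad\text{for all }x>0.$$
Averaging over $x=R^*_{1,u}$, which has mean one and variance $e^{u^2}-1$, gives $H_B(1)\le\tau+Cu^2$.

**True guarantee.** By symmetry, $P(Y>0)=\frac12$. Under $Q_i$, we have $Y=U+\xi-u/2$. Here $\xi$ is standard normal, and $U$ is independent of $\xi$, symmetric, and has variance at most $\mu^2k/4\le\frac14$. Since $\Pr[|U|\le1]\ge\frac34$, it follows that $Q_i(Y>0)=\frac12-\eta$ with
$$\eta=\Pr[0<U+\xi\le u/2]\ge\tfrac38\varphi(2)\,u.$$

Keep only the sign of $Y$ and the coordinate of the last output that belongs to individual $i$. Post-processing and convexity give
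$$H_i(1)\ge\tfrac12H_-(1-2\eta)+\tfrac12H_+(1+2\eta)\ge\tau+\eta\bigl(H_+'(1)-H_-'(1)\bigr).$$
Thus $\Delta_i\ge c_1u-Cu^2\ge c_1u/2$ for a universal $c_1>0$, once $u_0$ is small. Finally, $u\ge\min\{\sqrt{E/k},u_0\}$. ∎

### C.3 Proof of Proposition 3.4

**Part 1.** Replace the first $T_1$ steps above by one step with $q_1=1$ and $\mu_1=u_0$. Let $Y=y_1-nu_0$ and $H_B=\max_\pm(H_{1,u_0}\otimes H_\pm)$. Then $\eta=\Phi(u_0)-\frac12$ for every $n$, and the same calculation applies.

**Part 2.** Take the possible datapoints to be $1,\dots,n$. The base mechanism draws $\varrho=|\mathcal N(\frac12,1)|$ independently of the data. It releases $\varrho$ and conditionally independent signs $s_1,\dots,s_n$ with
$$\Pr[s_i=2b_i-1\mid\varrho,b]=\frac1{1+e^{-\varrho}}.$$
Given $b_i$, the variable $\frac12+s_i\varrho$ has law $\mathcal N(b_i,1)$, and the other signs carry no further information about $b_i$. So the base mechanism is $1$-GDP. After subsampling at rate $\frac12$, every remove pair has profile exactly $H_{1/2,1}$.

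Conditionally on $\varrho$, the first-step likelihood ratio is a nonconstant, two-valued variable $R_\varrho$ with mean one. Its law is the same for all $i$ and $n$, and both values tend to $1$ as $\varrho\to0$.

Let $G=H_+-H_-$. Since $G(1)=0$ and $G''(1)\ne0$, Taylor expansion gives $\mathbb EG(R_{\varrho_0})\ne0$ for some small $\varrho_0>0$. Since $G'(1)\ne0$, we can choose $\gamma$ close to $1$ so that $G(\gamma)$ and $\mathbb EG(\gamma R_{\varrho_0})$ have opposite signs. By continuity, $\mathbb E[G(\gamma R_\varrho)\mid\varrho]$ takes one sign for $\varrho$ near $0$ and the other for $\varrho$ near $\varrho_0$. Both ranges have positive probability.

Set $H_B=\max_\pm(H_{1/2,1}\otimes H_\pm)$. After seeing $\varrho$, the analyst selects the continuation with the larger conditional profile at $\gamma$. For every $i$,
$$H_i(\gamma)=\mathbb E\max_\pm\mathbb E\bigl[H_\pm(\gamma R_\varrho)\mid\varrho\bigr]>\max_\pm\mathbb EH_\pm(\gamma R_\varrho)=H_B(\gamma),$$
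and the gap does not depend on $i$ or $n$. ∎
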